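# The Price of Confidence: A Margin Makes Non-Parametric Test-Time Adaptation Inconsistent

Claude

*Autonomous unpublished manuscript*

## Abstract

The test-time adaptation method AdaNPC classifies each test point by a vote of its $k$ nearest neighbors in a memory, and stores the point with its predicted label if the vote clears a confidence margin $\gamma$. We ask what this margin does in the long run. We prove that, with $n$ source samples in dimension $d$, the confident regions of the two classes invade the uncertain region as competing fronts with explicit speeds. After order $n(n/k)^{1/d}$ test points the prediction freezes forever at the class that arrived first, which need not be the Bayes class. Without any distribution shift, the worst-case limiting excess error is exactly $\gamma$, although the unadapted classifier is consistent. For smooth distributions and small margins, the decision boundary moves by order $\gamma^2$ and the excess error is of order $\gamma^4$. We compute both constants.

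## 1. Introduction

AdaNPC (Zhang et al., 2023) adapts a nearest-neighbor classifier by adding test points and their predicted labels to its memory. As in most self-training methods, only confident predictions are kept. Zhang et al. bound the target error and conclude that storing test points improves it.

Two issues remain. (1) **Feedback:** their proof assumes that a stored pseudo-label has the same conditional mean as a true label, and justifies this by the confidence test. In the algorithm, pseudo-labels are computed from earlier pseudo-labels. (2) **Selection:** the margin does not appear in their bounds, although it decides where the memory grows.

These effects interact. Near the Bayes boundary nothing is stored at first, so the memory stays sparse. Just outside this uncertain region, pseudo-labels of one class accumulate until they make the adjacent points confident, and the process repeats. Each class therefore advances as a front, and the final boundary lies where the fronts collide. Our contributions are:

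1. We determine the limit of the algorithm for test streams of unlimited length, with no assumption on the pseudo-labels (Propositions 1 and 2).

2. We show that the worst-case price of a margin $\gamma$ is exactly $\gamma$. The method is consistent for all distributions in our class if and only if the margin tends to zero (Proposition 3).

3. We compute the boundary displacement and the excess error for small margins. When source and target coincide, the density term pushes the boundary toward *higher* density (Proposition 4).

## 2. Related Work

**Theory of self-training.** Oymak and Gulcu (2020) study acceptance thresholds for linear classifiers, and Kumar et al. (2020) study gradual shift. In the non-parametric setting, Lee and Soleymani (2025) combine a weighted nearest-neighbor rule with one trained on pseudo-labels. Cholaquidis et al. (2018) analyze an offline kernel method that starts from a fixed, correctly labeled sample and always labels the most confident point next. They prove consistency when the density has a valley along the Bayes boundary. We treat an online rule with noisy labels, assume no valley, and identify the limit also when it is wrong.

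**Eikonal limits on graphs.** The closest mathematical result is that of Calder and Ettehad (2022). They prove that solutions of $\sum_j w_{ji}(u_i-u_j)_+=f_i$ on random geometric graphs converge to density-weighted distances, and they classify by the nearest labeled set. A balance of this type governs each of our fronts. Here it has to be derived from the algorithm. Moreover, the two classes have different speeds and block each other, so the outcome is not in general a nearest-set rule. Appendix A gives further credits.

## 3. Methods

**Problem setting.** Features lie in the flat torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and labels are $\pm1$. The source sample consists of $n$ i.i.d. pairs with feature density $p$ and *score* $s(x)=\mathbb E[Y\mid X=x]$. An independent stream $X_1,X_2,\dots$ of unlabeled test points is i.i.d. with density $q$. The target score is $s_U$.

> **Definition 1 (Excess error).** $\displaystyle\mathcal E_U(f)=\int |s_U|\,\mathbb I\{f\ne\operatorname{sign}s_U\}\,q\,dx.$

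**Prediction and memory augmentation.** We use equal weights and hard pseudo-labels, as in the analysis of Zhang et al. The memory $\mathcal M_0$ is the source sample. Let $V_t(x)$ be the mean label of the $k$ nearest neighbors of $x$ in $\mathcal M_t$, with distance ties broken by order of insertion. The prediction $f_t(x)$ is $+1$ if $V_t(x)\ge0$ and $-1$ otherwise.

If $\sigma V_{t-1}(X_t)>\gamma_n$ for a sign $\sigma$, then $(X_t,\sigma)$ is added to the memory, and we call $X_t$ a *$\sigma$-point*. Otherwise $\mathcal M_t=\mathcal M_{t-1}$.

The softmax confidence $(1+e^{-k|V|})^{-1}$ and the winning vote share $(1+|V|)/2$ both increase with $|V|$, so a threshold on either has this form. A fixed threshold on the vote share gives a fixed margin. A fixed softmax threshold gives $\gamma_n=O(1/k)$.

**Travel times.** Let $\gamma=\lim\gamma_n$. The *slowness* of class $\sigma$ is

$$c_\sigma=w\,g(\sigma s),\qquad w=\frac{p^{1+1/d}}{q},\qquad g(v)=\begin{cases}(\gamma-v)(1-v)^{1/d},&v\le\gamma,\\0,&v\ge\gamma.\end{cases}\tag{1}$$

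A path is a Lipschitz map $\xi:[0,1]\to\mathbb T^d$, and its $\sigma$-length is $\ell_\sigma(\xi)=\int_0^1c_\sigma(\xi)|\xi'|$. Let $D_\sigma(x)$ be the infimum of $\ell_\sigma$ over paths from $\{\sigma s\ge\gamma\}$ to $x$. It is positive wherever $\sigma s<\gamma$.

Let $\pi_d$ be the volume of the unit ball, with $\pi_0=1$. Our units of length and time are

$$r=\Big(\frac{k}{\pi_dn}\Big)^{1/d},\qquad T=\frac{(d+1)\pi_d}{\pi_{d-1}(1-\gamma)^{1+1/d}}\cdot\frac nr\ \asymp\ n\Big(\frac nk\Big)^{1/d}.$$

**The race.** The next definition makes sense for any continuous real function $s$. One should read $e_\sigma(x)$ as the time at which class $\sigma$ reaches $x$.

> **Definition 2 (Race).** A *race for $s$* is a pair of lower semicontinuous functions $e_\pm:\mathbb T^d\to[0,\infty]$ with the following properties for both signs $\sigma$.
>
> **(R1)** If $e_\sigma(x)<\infty$ and $\varepsilon>0$, there is a path $\xi$ from $\{\sigma s\ge\gamma-\varepsilon\}$ to $x$ with $\ell_\sigma(\xi)\le e_\sigma(x)$, along which $e_\sigma\le e_\sigma(x)$.
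>
> **(R2)** Call $\xi$ *$\sigma$-unopposed* if it starts in $\{\sigma s>\gamma\}$ and $\ell_\sigma(\xi|_{[0,\lambda]})<e_{-\sigma}(\xi(\lambda))$ for all $\lambda\in[0,1]$. Every such path has $e_{-\sigma}(\xi(1))=\infty$.
>
> The race is *complete* if $\min(e_+,e_-)$ is finite everywhere.

Thus a class travels through its own territory at bounded speed, and a class that arrives strictly first excludes the other forever. Letting $\varepsilon\to0$ in (R1) gives

$$e_\sigma\ge D_\sigma.\tag{2}$$

## 4. Theoretical Analysis

The following assumptions hold throughout. Proofs are in Appendix B.

> **Assumption 1 (Regularity).** The functions $p,q,s$ are continuous, and $p,q>0$.

> **Assumption 2 (Parameters).** As $n\to\infty$, we have $k/\log n\to\infty$, $k/n\to0$ and $0\le\gamma_n\to\gamma<1$.

> **Assumption 3 (Both classes are confident somewhere).** $\max s>\gamma$ and $\min s<-\gamma$.

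### 4.1. The race has a well-defined winner

We describe the winner at $x$ by the largest handicap that it can afford.

> **Proposition 1.** There is a unique function $F:\mathbb T^d\to\mathbb R$ such that, for every $\theta\in\mathbb R$ and every race $e$ for $s-\theta$,
> $$e_-=\infty\ \text{ on }\{F>\theta\},\qquad e_+=\infty\ \text{ on }\{F<\theta\}.$$
> It is continuous and satisfies $|F-s|\le\gamma$.

We call $F$ the *effective score*. Adding a constant to $s$ adds the same constant to $F$. Hence the tie set $\{F=0\}$ has measure zero for all but countably many such shifts.

### 4.2. AdaNPC converges to the winner of the race

If $\sigma F(x)>0$, let $\bar D(x)$ be the infimum of $\ell_\sigma$ over paths from $\{\sigma s>\gamma\}$ to $x$ that stay in $\{\sigma F>0\}$.

> **Proposition 2.** The function $\bar D$ is bounded. For each compact set $K$ and each $\tau>0$, the following hold with probability tending to one.
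>
> **(a)** If $K\subset\{|s|>\gamma\}$, then $f_t=\operatorname{sign}s$ on $K$ for all $t\ge0$.
>
> **(b)** If $\tau<\min(D_+,D_-)$ on $K$, then $V_t=V_0$ on $K$ for all $t\le\tau T$.
>
> **(c)** If $K\subset\{F\ne0\}$ and $\tau>\bar D$ on $K$, then $f_t=\operatorname{sign}F$ and $|V_t|>\gamma_n$ on $K$ for all $t\ge\tau T$.

Three remarks follow.

1. Where a fastest route to $x$ is not blocked, the times in (b) and (c) coincide. The constants in $T$ and (1) are therefore exact.

2. The final predictions pass the confidence test whether or not they are correct. By (a), a posterior shift is never corrected where $|s|>\gamma$.

3. Take $\tau>\sup\bar D$, apply (c) to $\{|F|\ge\varepsilon\}$, and let $\varepsilon\to0$. Uniformly in $t\ge\tau T$,
$$\int_{Fs_U<0}|s_U|\,q-o_P(1)\ \le\ \mathcal E_U(f_t)\ \le\ \int_{Fs_U\le0}|s_U|\,q+o_P(1).\tag{3}$$

### 4.3. The worst-case price of the margin is the margin itself

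> **Proposition 3.** Suppose $s_U=s$.
>
> **Upper bound.** $\sup_{t\ge0}\mathcal E_U(f_t)\le\int_{|s|\le\gamma}|s|\,q+o_P(1)\le\gamma+o_P(1)$.
>
> **Lower bound.** Let $p=q=1$. For every $d\ge1$, $\gamma\in(0,1)$ and $\varepsilon>0$, there are a smooth score $s$ with $\nabla s\neq0$ on $\{s=0\}$ and a constant $\tau$ such that $\mathcal E_U(f_0)=o_P(1)$, but
> $$\mathbb P\Big(\inf_{t\ge\tau T}\mathcal E_U(f_t)\ge\gamma-\varepsilon\Big)\to1 .$$

In the example, adaptation turns a consistent classifier into one that disagrees with the Bayes rule on almost the whole space. The example has no distribution shift, and it satisfies the torus versions of the density, smoothness and low-noise conditions of Zhang et al. The bound in their Proposition 3 tends to zero for it. Their assumption of unbiased pseudo-labels therefore cannot be removed, and a confidence test does not justify it.

### 4.4. Small margins move the boundary at second order

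> **Proposition 4.** Fix $s=s_U\in C^2$ and $p,q\in C^1$, with $\nabla s\ne0$ on $\Gamma=\{s=0\}\neq\emptyset$. Near $\Gamma$, set
> $$\alpha=\frac{\nabla s}{|\nabla s|^2}\cdot\nabla\log\frac{p^{1+1/d}}{q\,|\nabla s|}.$$
> For every $\varepsilon>0$ and all sufficiently small $\gamma>0$,
> $$\operatorname{sign}F=\operatorname{sign}\big(s-\gamma^2\alpha/6\big)\quad\text{on }\{|s|\le\gamma,\ |s-\gamma^2\alpha/6|\ge\varepsilon\gamma^2\}.$$
> As $\gamma\to0$, both integrals in (3) equal
> $$\frac{\gamma^4}{72}\int_\Gamma\frac{q\,\alpha^2}{|\nabla s|}\,d\mathcal H^{d-1}+o(\gamma^4).$$

Every small positive margin thus causes inconsistency, unless $\alpha$ vanishes on the whole Bayes boundary.

The boundary moves toward the side where $p^{1+1/d}/(q|\nabla s|)$ is larger. With $p$ held fixed, it is attracted to low target density, as the cluster assumption suggests. With $p=q$ the density factor becomes $p^{1/d}$, and the attraction is toward high density.

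## 5. Concluding Remarks

A confidence margin keeps the memory sparse in the uncertain region, and this lets pseudo-labels travel across it. The long-run classifier is the sign of the effective score $F$. A vanishing margin prevents the effect for streams of any length.

**Discussion and Limitations.** The results are asymptotic in fixed dimension, and we report no experiments. They concern two classes and a common support, so they say nothing about gains from adapting to regions that the source does not cover. We do not determine the prediction on $\{F=0\}$. For $k$ below order $\log n$, label noise can start new fronts inside the uncertain region, and we leave that regime open.

# Appendix

- Appendix A credits further related work.
- Appendix B proves Propositions 1–4.

## A. Extended Related Work

**Competing growth.** The rule with $k=1$ and no margin is Poissonian coloring (Aldous, 2017; Basdevant et al., 2023). Fronts that block each other at different constant speeds form the crystal-growth Voronoi diagrams of Schaudt and Drysdale (1991). Blair-Stahn (2012) defines these rigorously for a pair of norms. Our speeds vary in space and blow up at the starting sets. The length element $p^{1/d}|dx|$ also governs shortest paths in unweighted nearest-neighbor graphs (Alamgir and von Luxburg, 2012).

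**Proof techniques.** Identifying a semicontinuous limit through a comparison principle follows Barles and Souganidis (1991). Confining ties to countably many values of a monotone parameter is familiar from level-set flows (Evans and Spruck, 1991) and two-type growth (Häggström and Pemantle, 2000).

## B. Proof of Theoretical Statements

We use one standard compactness fact. Paths of bounded Euclidean length, parametrized at constant speed, have a uniformly convergent subsequence. Length weighted by a continuous nonnegative function is lower semicontinuous along it.

### B.1. Comparison and existence of races (Proof of Proposition 1)

> **Lemma 1 (Comparison).** Let $e$ be a race for $s$ and $e'$ a race for $s'$, where $s'>s$ everywhere. No point $x$ has both $e_+(x)<\infty$ and $e'_-(x)<\infty$.

*Proof.* Otherwise the lower semicontinuous function $e_++e'_-$ attains a finite minimum at some $x$. Exchanging the classes replaces $(s,s')$ by $(-s',-s)$, so we may assume $e_+(x)\le e'_-(x)$. Take the path $\xi$ given by (R1) for $e_+(x)$ with $\varepsilon<\min(s'-s)$. It starts in $\{s'>\gamma\}$.

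We claim that $\ell'_+(\xi)<e'_-(x)$. We have $c'_+\le c_+$, strictly wherever $c_+>0$. If $\ell_+(\xi)>0$, then $\ell'_+(\xi)<\ell_+(\xi)\le e_+(x)\le e'_-(x)$. If $\ell_+(\xi)=0$, we only need $e'_-(x)>0$. Were $e'_-(x)=0$, then also $e_+(x)=0$, and (2) would give $s'(x)\le-\gamma\le\gamma\le s(x)$. This is impossible, so the claim holds.

Since $e'_-(x)<\infty$, the path $\xi$ is not $+$-unopposed in $e'$. Some $y$ on $\xi$ therefore has $e'_-(y)\le\ell'_+(\xi)<e'_-(x)$. It also has $e_+(y)\le e_+(x)$, contradicting minimality. ∎

> **Lemma 2 (Existence).** Let $s$ be continuous with $\{|s|\ge\gamma\}\ne\emptyset$, and let $C>\max c_\pm$. There is a complete race for $s$ whose finite values are at most $C\sqrt d$ and whose sets $\{e_\sigma<\infty\}$ are closed.

*Proof.* Fix $h>0$. In round $0$, class $\sigma$ claims $\{\sigma s\ge\gamma\}$. In each later round, a still unclaimed point is claimed by every class $\sigma$ that can reach it by a path of $\sigma$-length less than $h$ from a point that $\sigma$ claimed earlier. Let $A^h_\sigma$ be the set claimed by $\sigma$, and let $u_h(x)$ be $h$ times the round in which $x$ is claimed.

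If $|x-y|\le h/C$, then $u_h(x)\le u_h(y)+h$. So every point is claimed, and $|u_h(x)-u_h(y)|\le C|x-y|+h$. Along a sequence $h\to0$, the functions $u_h$ converge uniformly to a Lipschitz function $u\le C\sqrt d$. We may also assume that the closures of $A_\sigma^h$ converge in Hausdorff distance to closed sets $A_\sigma$, one of which may be empty. These sets cover $\mathbb T^d$. Put $e_\sigma=u$ on $A_\sigma$ and $e_\sigma=\infty$ elsewhere.

*(R1).* Let $x\in A_\sigma$ and $S=\{\sigma s\ge\gamma-\varepsilon\}$. If $x\in S$, use the constant path. Otherwise take $x_h\in A^h_\sigma$ with $x_h\to x$, and trace the claims back to round $0$. This gives a path of $\sigma$-length at most $u_h(x_h)$. Its pieces have $\sigma$-length less than $h$ and end at points of $A_\sigma^h$ where $u_h\le u_h(x_h)$.

Keep the part after the last visit to $S$. There $c_\sigma\ge c_0:=g(\gamma-\varepsilon)\min w>0$. So this part has bounded Euclidean length, and each of its points is within $h/c_0$ of the end of a piece. A limit path lies in $A_\sigma\cap\{u\le u(x)\}$ and has $\sigma$-length at most $u(x)$.

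*(R2).* Suppose that a $\sigma$-unopposed path $\xi$ first meets $A_{-\sigma}$ at $\lambda_0$. For $\lambda<\lambda_0$ and small $h$, the set $\xi([0,\lambda])$ misses $A^h_{-\sigma}$, so it lies in $A^h_\sigma$. Cutting it into pieces of $\sigma$-length less than $h$ gives $u_h(\xi(\lambda))\le\ell_\sigma(\xi|_{[0,\lambda]})+h$. By continuity,
$$e_{-\sigma}(\xi(\lambda_0))=u(\xi(\lambda_0))\le\ell_\sigma(\xi|_{[0,\lambda_0]}).$$
This also holds if $\lambda_0=0$, since $u(\xi(0))=0$. It contradicts the choice of $\xi$. ∎

*Proof of Proposition 1.* By Assumption 3, Lemma 2 applies to $s-\theta$ for every $\theta$. Let $e^\theta$ be the resulting race, and set
$$A^\theta_\sigma=\{e^\theta_\sigma<\infty\},\qquad F(x)=\sup\{\theta:x\in A_+^\theta\}.$$
If $\sigma(s(x)-\theta)>\gamma$, then the constant path at $x$ is $\sigma$-unopposed by (2), so $x\in A^\theta_\sigma\setminus A^\theta_{-\sigma}$. Hence $|F-s|\le\gamma$.

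Let $e$ be any race for $s-\theta$. If $F(x)>\theta$, then $x\in A_+^{\theta'}$ for some $\theta'>\theta$, and Lemma 1 gives $e_-(x)=\infty$. If $F(x)<\theta$, then $x\in A_-^{\theta'}$ for $F(x)<\theta'<\theta$, and Lemma 1 gives $e_+(x)=\infty$. In particular,
$$\{F>\theta\}\subset A_+^\theta\subset\{F\ge\theta\}.\tag{4}$$
Thus $\{F\ge\theta\}=\bigcap_{\theta'<\theta}A_+^{\theta'}$ is closed. So is $\{F\le\theta\}$, by symmetry, and $F$ is continuous.

Finally, if two functions with the stated property had $F_1(x)<\theta<F_2(x)$, then $e^\theta_+(x)=e^\theta_-(x)=\infty$, contradicting completeness. ∎

The next lemma is how we compute the sign of $F$.

> **Lemma 3.** Suppose that $\xi$ runs from $\{\sigma s>\gamma\}$ to $x$ and that $\ell_\sigma(\xi|_{[0,\lambda]})<D_{-\sigma}(\xi(\lambda))$ for all $\lambda$. Then $\sigma F(x)>0$.

*Proof.* Take $\sigma=+$, and let a superscript $\theta$ refer to $s-\theta$. Fix $\varepsilon\in(0,1)$ and put $S=\{s\le-\gamma+\varepsilon\}$. For small $\theta>0$, the set $S$ contains $\{s-\theta\le-\gamma\}$, and $c^\theta_-\ge(1-\varepsilon)c_-$ off $S$. Cutting paths at their last visit to $S$ gives
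$$D_-^\theta\ge(1-\varepsilon)\big(D_--\max_SD_-\big).$$
Now $\max_SD_-\to0$ as $\varepsilon\to0$, and $c_+^\theta\to c_+$ uniformly as $\theta\to0$. The hypothesis has a uniform gap by compactness. So by (2), $\xi$ is $+$-unopposed in $e^\theta$ for some $\theta>0$. Then $x\in A_+^\theta$ and $F(x)\ge\theta$. ∎

### B.2. Sample counts and votes

Write $B(z,\rho)$ for the open ball and $\bar B(z,\rho)$ for the closed ball. Write $B_b(x)$ for the closed ball about $x$ of radius $r(b/p(x))^{1/d}$, which holds about $bk$ source points. For a function $\varphi$, put
$$N_\varphi(x,b)=\#\{j\ge1:\ X_j\in B_b(x),\ \varphi(X_j)\le j/T<\varphi(x)\}.$$
For integers $t\ge n$, put
$$\kappa=\tfrac1{6d},\qquad m=t/k,\qquad \rho_t=m^{-(1-2\kappa)/d},\qquad t^+=t+\lceil tm^{-3\kappa}\rceil .$$

> **Lemma 4.** There are events $G_n$ with $\mathbb P(G_n)\to1$ on which the following hold, with deterministic error terms.
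>
> **(G1)** Uniformly in $x$ and $b\in[0,2]$, the ball $B_b(x)$ contains $k\big(b(1\pm s(x))/2+o(1)\big)$ source points with label $\pm1$.
>
> **(G2)** For each $\varphi$ that is $C^1$ near a compact set $Q$, uniformly in $x\in Q$ and $b\in[0,2]$,
> $$\frac{N_\varphi(x,b)}k\le\frac{|\nabla\varphi(x)|}{w(x)}\Big(\frac b{1-\gamma}\Big)^{1+1/d}+o(1),$$
> with equality if $\varphi>0$ on $Q$.
>
> **(G3)** For every $t\ge n$, every closed ball of radius $\rho_t$ contains at least $k$ of the $X_j$ with $t-tm^{-\kappa}<j\le t$, and at most $(1-\gamma)k/4$ of those with $t<j\le t^+$.

*Proof.* Choose $\varepsilon_n\to0$ with $\varepsilon_n^{d+3}k/\log n\to\infty$. Divide the torus into equal cubes of side $\sim\varepsilon_nr$, and the indices up to $n^3$ into blocks of length $\lceil\varepsilon_nn\rceil$. Require the count of source points of each label in each cube to be within $\varepsilon_n^{d+1}k$ of its mean. Require the count of test points in each cube and block to be within $\varepsilon_n^{d+2}k$ of its mean. By Bernstein's inequality, each of these polynomially many requirements fails with probability at most $2\exp(-c\varepsilon_n^{d+3}k)$.

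Summing over cubes gives (G1), because only $O(\varepsilon_n^{1-d})$ cubes meet the boundary of the ball.

For (G2), note that $T=O(n^2)$, and use coordinates $y=x+rz$ and $j=\varphi(x)T+nu$. Cells now have diameter $O(\varepsilon_n)$, and test points have intensity $k(q(x)+o(1))/\pi_d$. The region counted by $N_\varphi$ lies between the two bounded convex sets
$$\big\{|z|\le(b/p(x))^{1/d},\ \ (rT/n)\,\nabla\varphi(x)\cdot z\pm o(1)\le u<0\big\}.$$
Since $\int_{|z|\le1}(z_1)_+\,dz=\pi_{d-1}/(d+1)$, both have volume
$$\frac{rT}{n}\,\frac{\pi_{d-1}}{d+1}\,|\nabla\varphi(x)|\Big(\frac b{p(x)}\Big)^{1+1/d}+o(1).$$
Cells meeting their boundaries have total volume $O(\varepsilon_n)$. Multiplying by the intensity gives (G2). The restriction $j\ge1$ can only lower the count, and it is vacuous for large $n$ if $\varphi>0$ on $Q$.

For (G3), take a $\rho_t/2$-net with $O(m)$ points. In the first time window, the ball of radius $\rho_t/2$ about a net point has mean count at least $ckm^\kappa$. In the second, the ball of radius $2\rho_t$ has mean count at most $Ckm^{-\kappa}$. By Chernoff's bounds, the failure probability at time $t$ is at most
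$$Cm\Big(e^{-ckm^\kappa}+(Cm^{-\kappa})^{(1-\gamma)k/4}\Big)\le m^{-c'k}$$
for large $n$, because $m\ge n/k\to\infty$ and $k\to\infty$. The sum over $t\ge n$ is $O(k2^{-c'k})\to0$. ∎

The rest of B.2 and B.3 is deterministic and takes place on $G_n$. Define
$$b_\sigma(x)=\frac{1-\gamma}{1-\min(\sigma s(x),\gamma)}\in\Big[\frac{1-\gamma}2,\,1\Big].$$
Where $\sigma s\le\gamma$, this is the largest share of source neighbors compatible with a confident vote for $\sigma$. The slowness (1) is chosen so that
$$\frac{c_\sigma}{w}\Big(\frac{b_\sigma}{1-\gamma}\Big)^{1+1/d}=1-b_\sigma.\tag{5}$$

> **Lemma 5 (Votes).** Put $v=\sigma s(x)$. The following hold uniformly in $x$ and $t$.
>
> **(a)** If $v\le\gamma$ and $\sigma V_t(x)>\gamma_n$, then for some $b\le b_\sigma(x)+o(1)$ the ball $B_b(x)$ contains at least $k(1-b_\sigma(x)-o(1))$ $\sigma$-points of $\mathcal M_t$.
>
> **(b)** Fix $\varepsilon\in(0,1)$ and put $b'=(1-\varepsilon)b_\sigma(x)$. Suppose that $B_2(x)$ contains no $(-\sigma)$-point of $\mathcal M_t$. If $v\ge\gamma+\varepsilon$, or if $B_{b'}(x)$ contains at least $k(1-b'+\varepsilon)$ $\sigma$-points of $\mathcal M_t$, then $\sigma V_t(x)>\gamma_n$ for large $n$.

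*Proof.* Let $B_b(x)$ be the smallest ball about $x$ containing $k$ points of $\mathcal M_t$. By (G1), $b\le1+o(1)$ and its boundary carries $o(k)$ source points. So the neighbors include $k(b+o(1))$ source points, with label sum $k(bs(x)+o(1))$. If they also include $H$ $\sigma$-points and $H'$ $(-\sigma)$-points, then $H+H'=k(1-b+o(1))$, and
$$\sigma V_t(x)=1-b(1-v)-\frac{2H'}k+o(1)=b(1+v)-1+\frac{2H}k+o(1).\tag{6}$$

In (a), the first expression gives $b\le b_\sigma+o(1)$. The second then gives
$$2H/k\ge1+\gamma-b_\sigma(1+v)-o(1)=2(1-b_\sigma)-o(1).$$

In (b), we have $H'=0$. In the first case, $b(1-v)\le1-\gamma-\varepsilon+o(1)$. In the second, $B_{b'}(x)$ holds more than $k$ memory points, so $b\le b'$ and $b(1-v)\le(1-\varepsilon)(1-\gamma)$. In both cases (6) gives the claim. ∎

The next lemma provides control over an infinite time horizon.

> **Lemma 6 (Freezing).** Fix $0\le\tau_0<\tau_1$ and $0<\rho'<\rho$. Suppose that $B(z,\rho)$ receives no $(-\sigma)$-point up to time $\tau_1T$, and that every $X_j\in B(z,\rho)$ with $\tau_0T<j\le\tau_1T$ is a $\sigma$-point. Then, for large $n$, we have $\sigma V_t>\gamma_n$ on $B(z,\rho')$ for all $t\ge\lfloor\tau_1T\rfloor$.

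*Proof.* Put $t_1=\lfloor\tau_1T\rfloor$, $t_{i+1}=t_i^+$ and $m_i=t_i/k$. Put $R_1=\rho$ and $R_{i+1}=R_i-\rho_{t_i}$. Since $m_{i+1}-m_i\asymp m_i^{1-3\kappa}$ and $(1-2\kappa)/d\ge4\kappa$,
$$\sum_i\rho_{t_i}\le C\int_{m_1}^\infty m^{-1-\kappa}\,dm\to0 .$$
So all $R_i$ exceed $\rho'$ for large $n$. Moreover $m_1\asymp(n/k)^{1+1/d}$ and $(1+1/d)(1-2\kappa)>1$, so $\rho_{t_i}\le\rho_{t_1}=o(r)$.

Assume inductively that $B(z,R_i)$ has no $(-\sigma)$-point at time $t_i$, and that all its test points with $\tau_0T<j\le t_i$ are $\sigma$-points. Let $x\in B(z,R_{i+1})$ and $t_i\le t\le t_{i+1}$.

For large $n$ we have $t_i(1-m_i^{-\kappa})>\tau_0T$. By (G3), the ball $\bar B(x,\rho_{t_i})$ then holds at least $k$ memory points, and hence all $k$ neighbors of $x$. Its labels $-\sigma$ come from $o(k)$ source points, by (G1), and from at most $(1-\gamma)k/4$ arrivals after $t_i$, by (G3). Thus
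$$\sigma V_t(x)\ge\frac{1+\gamma}2-o(1)>\gamma_n,$$
uniformly in $i$. This proves both the induction step and the lemma. ∎

### B.3. The memory runs a race (Proof of Proposition 2)

Fix one outcome in $G_n$ for each $n$ in an arbitrary infinite set. It suffices to prove (a)–(c) for all large $n$ along this sequence. Indeed, if a conclusion failed somewhere in $G_n$ for infinitely many $n$, we could choose those outcomes.

Consider all pairs $(x,\tau)$ that are limits, along a subsequence of $n$, of pairs $(X_j,j/T)$ with $X_j$ a $\sigma$-point. They form a closed set. Let $e_\sigma(x)$ be the least such $\tau$, or $\infty$ if there is none. Then $e_\sigma$ is lower semicontinuous, and:

$(\ast)$ If $e_\sigma>\tau$ on a compact set, then for large $n$ that set receives no $\sigma$-point up to time $\tau T$.

We show that $e$ is a race for $s$.

**Step 1: fronts are not too fast, so (R1) holds.** Let $\tau=e_\sigma(x_0)<\infty$ and $\varepsilon>0$. Put $E=\{e_\sigma\le\tau\}$ and $S=\{\sigma s\ge\gamma-\varepsilon\}$. We may assume $x_0\notin S$. Off $S$ we have $c_\sigma\ge c_0>0$ and $1-b_\sigma\ge\varepsilon/2$.

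For $M\ge1$, let $\Phi_M$ be the distance from $S$ for the slowness $c^M=c_\sigma+M\operatorname{dist}(\cdot,E)$. We claim that $\Phi_M(x_0)\le\tau$.

Fix $\delta\in(0,1)$. Since $|\nabla\Phi_M|\le c^M$ almost everywhere and $c^M$ is continuous, mollification gives a smooth $\tilde\Phi$ with $|\tilde\Phi-\Phi_M|<\delta$ and $|\nabla\tilde\Phi|\le c^M+\delta c_0/4$. Put
$$\varphi=(1-\delta)\tilde\Phi-\delta,\qquad E'=\{\operatorname{dist}(\cdot,E)<\delta c_0/(4M)\}.$$
Then $\varphi<0$ on $S$, and $|\nabla\varphi|\le(1-\delta/2)c_\sigma$ on $E'\setminus S$. By lower semicontinuity and $(\ast)$, there is $\tau'>\tau$ such that, for large $n$, all $\sigma$-points up to time $\tau'T$ lie in $E'$.

We show that all these points satisfy $\varphi(X_j)\le j/T$. Otherwise let $x=X_i$ be the first that does not. Then $\varphi(x)>0$, so $x\in E'\setminus S$. Every earlier $\sigma$-point satisfies $\varphi(X_j)\le j/T<\varphi(x)$. Lemma 5(a), (G2) and (5) now give, for some $b\le b_\sigma(x)+o(1)$,
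$$1-b_\sigma(x)-o(1)\le\frac{N_\varphi(x,b)}k\le\Big(1-\frac\delta2\Big)(1-b_\sigma(x))+o(1).$$
This is impossible for large $n$. Passing to the limit gives $\varphi(x_0)\le\tau$, and letting $\delta\to0$ proves the claim.

Choose paths from $S$ to $x_0$ of $c^M$-length at most $\tau+1/M$, and keep their parts after the last visit to $S$. These have Euclidean length at most $(\tau+1)/c_0$. As $M\to\infty$, a limit path $\xi$ satisfies $\ell_\sigma(\xi)\le\tau$ and $\int_\xi\operatorname{dist}(\cdot,E)=0$. It therefore lies in $E$. This proves (R1), and with it (2).

For the remaining steps, call $x$ *settled by $\tau$* if it has an open neighborhood $O$ with the following property. For all large $n$, the set $O$ never receives a $(-\sigma)$-point, and $\sigma V_t>\gamma_n$ on $O$ for all $t\ge\tau T$. A settled point has $e_{-\sigma}(x)=\infty$.

**Step 2: confident regions settle at once.** Let $\sigma s(z)>\gamma$. On a small closed ball about $z$ we have $\sigma s\ge\gamma+\varepsilon$ for some $\varepsilon>0$, and $e_{-\sigma}\ge D_{-\sigma}>\tau_1$ for all small $\tau_1>0$. By $(\ast)$ and Lemma 5(b), $\sigma V_t>\gamma_n$ on the ball of half the radius for all $t\le\tau_1T$. By Lemma 6, $\sigma V_t>\gamma_n$ near $z$ for all $t\ge0$. This proves (a) by compactness. It also shows that $z$ is settled by every $\tau>0$.

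**Step 3: fronts are not too slow.** Suppose that $z$ is settled by $\tau_0>0$, with neighborhood $O$, and that
$$0<\rho<\tfrac18,\qquad L>\max_{\bar B(z,\rho)}c_\sigma,\qquad\tau_1>\tau_0+L\rho,\qquad e_{-\sigma}>\tau_1\ \text{ on }\bar B(z,2\rho).$$
We show that every point of $B(z,\rho)$ is settled by $\tau_1$.

Choose $\tau_0'\in(\tau_0,\tau_1-L\rho)$, and put $\varphi(y)=\tau_0'+L|y-z|$. This function is positive and $C^1$ near $Q=\bar B(z,\rho)\setminus O$. By (5) and compactness, there is $\varepsilon>0$ such that $b'=(1-\varepsilon)b_\sigma$ satisfies
$$\frac Lw\Big(\frac{b'}{1-\gamma}\Big)^{1+1/d}\ge1-b'+2\varepsilon\quad\text{on }Q.\tag{7}$$

We prove by induction on $i$ that, for large $n$, every $X_i\in\bar B(z,\rho)$ with $\varphi(X_i)\le i/T\le\tau_1$ is a $\sigma$-point. If $X_i\in O$, this holds because $i-1\ge\tau_0T$.

Otherwise $X_i\in Q$. Each $j$ counted by $N_\varphi(X_i,b')$ satisfies $\varphi(X_j)\le j/T<\varphi(X_i)\le i/T$. Hence $j<i$ and $X_j\in B(z,\rho)$, so $X_j$ is a $\sigma$-point by induction. By (G2) and (7), there are at least $k(1-b'+\varepsilon)$ such points. By $(\ast)$, the ball $B_2(X_i)$ has no $(-\sigma)$-point yet. Lemma 5(b) completes the induction.

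Lemma 6, applied with the times $\tau'_0+L\rho$ and $\tau_1$, finishes the step.

**Step 4: (R2) holds.** Let $\xi$ be $\sigma$-unopposed, with Euclidean length $\Lambda$, and write $\ell(\lambda)=\ell_\sigma(\xi|_{[0,\lambda]})$. By lower semicontinuity and compactness, there is $\delta>0$ such that $e_{-\sigma}(y)>\ell(\lambda)+\delta$ whenever $|y-\xi(\lambda)|\le\delta$.

Cut $\xi$ into $J$ arcs of equal length, with endpoints $z_i=\xi(\lambda_i)$ for $0\le i\le J$. Put
$$\rho=\frac\Lambda J+\frac1{J^2},\quad L_i=\max_{\bar B(z_i,\rho)}c_\sigma+\frac1J,\quad\tau_0=\frac1J,\quad\tau_{i+1}=\tau_i+L_i\rho+\frac1{J^2}.$$
By uniform continuity of $c_\sigma$, we have $\max_i|\tau_{i+1}-\ell(\lambda_i)|\to0$ as $J\to\infty$. For fixed large $J$, Steps 2 and 3 therefore show successively that $z_i$ is settled by $\tau_i$. Hence $\xi(1)$ is settled by every $\tau>\ell_\sigma(\xi)$. This proves (R2).

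**Step 5: conclusion.** Since $e$ is a race for $s$, Proposition 1 gives $e_{-\sigma}=\infty$ on $\{\sigma F>0\}$. Every path in the definition of $\bar D(x)$ is thus $\sigma$-unopposed. By Step 4, $x$ is settled by every $\tau>\bar D(x)$, and (c) follows by compactness.

For (b), inequality (2) and $(\ast)$ show that a fixed neighborhood of $K$ receives no stored point up to time $\tau T$. By (G1), it contains the $k$ nearest source neighbors of every point of $K$.

It remains to bound $\bar D$. Suppose $F(x)>0$, the other case being symmetric, and take $0<\theta<F(x)\le2$. Apply (R1) to $e_+^\theta(x)$ with $\varepsilon<\theta$. By (4), this gives a path from $\{s>\gamma\}$ to $x$ inside $\{F\ge\theta\}$, with $\ell_+\le\ell_+^\theta\le e_+^\theta(x)$. Lemma 2 bounds the last quantity uniformly over $|\theta|\le2$. ∎

### B.4. The worst case (Proof of Proposition 3)

For the upper bound, apply Proposition 2(a) to $\{|s|\ge\gamma+\varepsilon\}$ and let $\varepsilon\to0$.

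For the lower bound, fix $0<\delta<\min(\gamma,1/8)$. Choose a smooth function $s$ of the first coordinate $y$, with simple zeros, such that $s(-y)=s(y)$ and $s(\frac12-y)=-s(y)$, and:

- on $[0,\delta]$, it decreases from a value in $(\gamma,1)$ to $-(\gamma-\delta)$;
- on $[\delta,\frac14-\delta]$, it equals $-(\gamma-\delta)$;
- on $[\frac14-\delta,\frac14]$, it increases to $0$.

Put $I(y)=\int_0^yc_+$. The function $c_-$ is even, and $c_-(y)=c_+(\frac12-y)$. Projecting paths onto the first coordinate gives, for $0\le y<\frac14$,
$$D_-(y)=\int_y^{1/2}c_-=I(\tfrac12-y)>I(y).$$
Lemma 3, applied to straight paths from $y=0$, gives $F>0$ on $\{|y|<\frac14\}$. By symmetry, $F<0$ on $\{|y-\frac12|<\frac14\}$.

So $F$ and $s$ have opposite signs on all four plateaus, which have total volume $1-8\delta$. By (3),
$$\inf_{t\ge\tau T}\mathcal E_U(f_t)\ge(\gamma-\delta)(1-8\delta)-o_P(1).$$
Now take $\delta$ small. Finally, $V_0\to s$ uniformly on $G_n$ by (G1), so $\mathcal E_U(f_0)=o_P(1)$. ∎

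### B.5. Small margins (Proof of Proposition 4)

For some $v_0>0$, the flow of $\nabla s/|\nabla s|^2$ gives $C^1$ coordinates $(z,v)\in\Gamma\times[-v_0,v_0]$ on $\{|s|\le v_0\}$, in which $s=v$. Put $W=w/|\nabla s|$, so that $\alpha=\partial_v\log W$. The travel times along flow lines are
$$\Psi_+(z,v)=\int_v^\gamma g(u)W(z,u)\,du,\qquad\Psi_-(z,v)=\int_{-\gamma}^vg(-u)W(z,u)\,du .$$
Below, constants do not depend on $\gamma$, and error terms are uniform in $z$.

**Flow lines are nearly optimal.** The component of $\nabla\Psi_+$ along $\nabla s$ has length $c_+$. The orthogonal component comes from differentiating in $z$, and has length at most $C(\gamma-v)_+g(v)$. Hence
$$|\nabla\Psi_+|\le c_+\big(1+C(\gamma-v)_+^2\big).$$

Choose $M$ with $\Psi_+\le M\gamma^2$ on $\{|s|\le\gamma\}$. Since $\Psi_+\ge c(\gamma-v)_+^2$, we have $\gamma-v\le C\gamma$ wherever $\Psi_+\le M\gamma^2$. For small $\gamma$, the function $\min(\Psi_+,M\gamma^2)$ therefore extends by constants to the whole torus. The extension vanishes on $\{s\ge\gamma\}$ and has local Lipschitz constant at most $(1+C\gamma^2)c_+$. Integrating along paths, and arguing in the same way for $\Psi_-$, gives
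$$D_\pm\ge\Psi_\pm-C\gamma^4\quad\text{on }\{|s|\le\gamma\}.\tag{8}$$

**The meeting point.** Let $\Delta=\Psi_+-\Psi_-$. Then
$$\Delta(z,0)=\int_0^\gamma g(u)\big(W(z,u)-W(z,-u)\big)\,du=W(z,0)\,\alpha(z,0)\,\frac{\gamma^3}3+o(\gamma^3).$$
For $|v|\le\gamma$,
$$\partial_v\Delta=-W\,\big(g(v)+g(-v)\big)=-2\gamma W(z,0)(1+o(1))<0 .$$
Fix $\varepsilon>0$. For small $\gamma$, it follows that $\Delta(z,v)\le-c\varepsilon\gamma^3$ whenever $\gamma^2\big(\alpha(z,0)/6+\varepsilon/2\big)\le v\le\gamma$. By (8), $\Psi_+<D_-$ throughout this range.

Apply Lemma 3 to the flow line descending from a level slightly above $\gamma$. Its initial part has zero $+$-length and $D_->0$ there, so $F>0$ in the range above. Symmetrically, $F<0$ for $-\gamma\le v\le\gamma^2\big(\alpha(z,0)/6-\varepsilon/2\big)$. Since $\alpha(z,v)=\alpha(z,0)+o(1)$ for $|v|\le\gamma$, this proves the first assertion.

**The excess error.** Outside $\{|s|\le\gamma\}$, the functions $F$ and $s$ have the same sign. So on each flow line, both $\{Fs<0\}$ and $\{Fs\le0\}$ agree with the interval between $v=0$ and $v=\gamma^2\alpha(z,0)/6$, up to $o(\gamma^2)$ at its ends. The volume element there is $(1+o(1))\,dv\,d\mathcal H^{d-1}(z)/|\nabla s(z)|$. Integrating $|v|\,q$ gives
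$$\int_\Gamma\frac12\Big(\frac{\gamma^2\alpha}6\Big)^2\frac{q}{|\nabla s|}\,d\mathcal H^{d-1}+o(\gamma^4),$$
which is the stated expression. ∎
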